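# A Short Proof of the Time and Space Bounds for Read Validation in Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A transactional memory (TM) lets processes group their accesses to shared data items into transactions that appear to run atomically. If the reads of a transaction leave no trace in memory, the transaction must itself check that the values it has collected are consistent.

Kuznetsov and Ravi bounded the cost of this *validation* for TMs that are weakly disjoint-access parallel, have weakly invisible reads, and commit transactions that run alone. Under opacity, a read-only transaction with $m$ reads can be forced to take $\Omega(m^2)$ steps. Under strict serializability, it can be forced to access $m-1$ distinct memory locations during its last read and its commit.

We give a short, self-contained proof that obtains both bounds from one execution and one rearrangement of it, and that drops a liveness hypothesis of the original. Like the original argument, it uses $m$ data items and $m+1$ processes. We show separately that neither bound holds for read-only transactions unless there are $\Omega(m)$ processes.

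## 1 Introduction

A transactional memory (TM) executes sequences of reads and writes, called *transactions*, each of which either commits or aborts without effect. *Strict serializability* [11] asks that the committed transactions be explained by a sequential order that agrees with real time. *Opacity* [6] asks the same of all transactions, so that even one that later aborts never sees an inconsistent state.

Two design goals limit the interference between transactions. With *invisible reads*, reading a data item does not modify shared memory. With *disjoint-access parallelism* (DAP), transactions on unrelated data items do not contend for memory. In a TM that meets both goals, such as DSTM [7], the natural way to keep a consistent view is to recheck all earlier reads at each new read.

Kuznetsov and Ravi [8, Theorem 3] showed that this cost is inherent, even for weak forms of the two goals, and even if only transactions that run alone must commit. For a read-only transaction with $m$ reads, they give a quadratic bound on steps under opacity and a linear bound on memory locations under strict serializability. Their proof builds a family of concurrent executions for each read and analyzes the responses that the reader may give in them. It then goes through the construction again for the second bound.

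Our main result (Section 4) is a simpler proof of this theorem. We let $m$ writers each set one data item, and then let the reader run alone. *This one sequential execution witnesses both bounds.* Each writer could go on to reset its item, and DAP makes the memory regions that the writers modify pairwise disjoint. If the $i$th read ignored the region of an earlier item, we could slip in the reset of that item, followed by the $i$th write, without the reader noticing. The reader would then see the later of two writes and miss the earlier one.

The proof only replays steps that are already known to exist. It therefore needs no case analysis of the reader's responses and no liveness assumption for concurrent executions. Its single lemma is proved from the definition of weak DAP.

The statement in [8] does not specify the number of processes, but its proof treats $m$ writers and a reader as able to run concurrently. We state this requirement of $m+1$ processes explicitly. Section 5 shows that it is necessary up to a constant factor, and is not used in the main proof. The bound on remote memory references in [8] is a separate result, which we do not treat.

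## 2 Model

We work in the model of [8].

**TM interface.** A transaction applies *t-operations* to a finite set of data items, called *t-objects*, each with at least two possible values. The t-operations are $\mathit{read}(X)$, $\mathit{write}(X,v)$ and $\mathit{tryC}$. Any of them may abort the transaction, and a $\mathit{tryC}$ that does not abort commits it. The *read set* and *write set* of a transaction consist of the t-objects on which it has so far invoked reads and writes, respectively. Their union is its *data set*. A transaction with an empty write set is *read-only*.

**Implementations.** There are $n$ asynchronous processes $p_1,\dots,p_n$, each running one transaction at a time. They follow deterministic algorithms that apply atomic read-modify-write *primitives* to shared *base objects*. A primitive is *trivial* if it never changes the object to which it is applied.

**Executions and configurations.** An *event*, or *step*, is an invocation, a response, or an application of a primitive together with its result. A *configuration* gives the states of all processes and base objects. An *execution* is a sequence of events that the implementation can produce from the initial configuration. A fragment of an execution is *solo* if all its events belong to one process.

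**Transaction orders.** A transaction is *t-complete* once it has committed or aborted, and an execution is t-complete if all its transactions are. A transaction *precedes* another if it is t-complete before the other begins. Two transactions are *concurrent* if neither precedes the other.

**Contention.** Two events *contend* if they apply primitives to the same base object and at least one of these primitives is nontrivial.

## 3 TM classes

**TM-correctness.** A total order of transactions is *legal* if every non-aborting read of a t-object $X$ returns the reader's own latest write to $X$, if there is one, and otherwise the last value written to $X$ by an earlier committed transaction. If there is no such write either, it must return the initial value.

To *complete* a finite execution, we declare each pending $\mathit{tryC}$ committed or aborted, and abort all other unfinished transactions. A TM is *opaque* if every finite execution has a completion whose transactions admit a legal order that respects precedence. It is *strictly serializable* if this holds for the committed transactions of some completion. Opacity implies strict serializability.

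**TM-progress.** A TM provides *sequential TM-progress* if a transaction that runs alone after a t-complete execution commits in finitely many steps.

**TM-liveness.** The theorem in [8] also assumes *interval-contention free (ICF) TM-liveness*: a t-operation returns if it runs alone from a configuration with no pending t-operation. Our lower bound does not use this property.

**Invisible reads.** A TM has *weak invisible reads* if, whenever a transaction is concurrent with no other, its t-reads apply only trivial primitives.

**Disjoint-access parallelism.** Given transactions $T$ and $T'$ in an execution, form a graph on the t-objects. Join two t-objects if both lie in the data set of $T$, of $T'$, or of a single transaction concurrent with $T$ or $T'$. A TM is *weak DAP* [1] if, whenever the next events of $T$ and $T'$ contend, their data sets intersect or are connected by a path in this graph.

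The following is a variant of a lemma of Attiya, Hillel and Milani [1], with the usual first-contention proof.

**Lemma 1.** *Let $\alpha$ be a t-complete execution of a weak DAP TM. Let $\alpha\sigma$ and $\alpha\tau$ be executions, where $\sigma$ and $\tau$ are solo fragments of different processes and no t-object is read or written in both. Then no event of $\sigma$ contends with an event of $\tau$.*

*Proof.* Otherwise, choose prefixes $\sigma' e$ of $\sigma$ and $\tau' f$ of $\tau$, of least total length, such that the events $e$ and $f$ contend. By minimality, $e$ and $f$ are the only contending pair between these prefixes. So $\alpha\sigma'\tau'$ is an execution, after which $e$ and $f$ are the next events of two transactions.

The transactions of $\alpha$ precede these two and add no edges to their graph. Every other transaction uses only t-objects of $\sigma$ or only t-objects of $\tau$. Thus the two data sets are disjoint and are not connected by a path, contradicting weak DAP. ∎

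## 4 Time and space complexity of read validation

**Theorem 2.** *Let $M$ be a strictly serializable, weak DAP TM with sequential TM-progress and weak invisible reads. Let $m\ge 1$, and suppose that $M$ has at least $m$ t-objects and $m+1$ processes. Then $M$ has an execution, with no concurrent transactions, in which a read-only transaction $T$ reads $m$ distinct t-objects and commits, and the following hold.*

1. *If $M$ is opaque, then for every $i\le m$ the $i$th t-read of $T$ accesses at least $i-1$ distinct base objects. Hence $T$ takes at least $m(m-1)/2$ steps.*
2. *The $m$th t-read and the $\mathit{tryC}$ of $T$ together access at least $m-1$ distinct base objects.*

*Proof.* Take t-objects $X_1,\dots,X_m$. For each of them, call its initial value $0$ and some other value $1$.

**The writers.** For $j\le m$, let $p_j$ run alone from the initial configuration. It first executes a transaction $U_j$ that writes $1$ to $X_j$, and then a transaction $D_j$ that writes $0$ to $X_j$. Both commit, by sequential TM-progress. Denote this run by $u_jd_j$, and let $B_j$ be the set of base objects to which it applies a nontrivial primitive.

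By Lemma 1, none of the other $m-1$ runs accesses an object of $B_j$. Hence the sets $B_j$ are pairwise disjoint, and

> $(*)$ every interleaving of prefixes of the $m$ runs is an execution. The configuration it reaches depends only on the prefixes, and lengthening the prefix of $p_j$ changes no base object outside $B_j$.

**The reader.** After $u_1\cdots u_m$, let $p_{m+1}$ run alone a transaction $T$ that reads $X_1,\dots,X_m$ and invokes $\mathit{tryC}$. This gives the execution
$$E=u_1\cdots u_m\cdot r_1\cdots r_m\cdot c,$$
where $r_i$ is the $i$th t-read and $c$ is the $\mathit{tryC}$. By sequential TM-progress, $T$ commits. By strict serializability, every $r_i$ returns $1$. By weak invisible reads, no $r_i$ changes a base object.

For part 1, fix any $i\le m$ and put $\gamma=r_i$. For part 2, put $i=m$ and $\gamma=r_m c$. Since the sets $B_\ell$ are disjoint, it suffices to show that *$\gamma$ accesses an object of $B_\ell$ for every $\ell<i$.*

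**The rearrangement.** Let $u$ be $u_1\cdots u_m$ with $u_i$ omitted, and let $r=r_1\cdots r_{i-1}$. We first check that $u\cdot r$ is an execution. Let $r'$ consist of the first $i-1$ t-reads of $T$ when it runs alone after $u$; these return, by sequential TM-progress. They do not involve $X_i$, so by Lemma 1 they do not contend with $u_i$. Thus $r'$ also runs after $u\cdot u_i$, which by $(*)$ reaches the same configuration as $u_1\cdots u_m$. By determinism, $r'=r$.

Now suppose that $\gamma$ accesses no object of $B_\ell$, for some $\ell<i$. Since $r$ changes no base object, $(*)$ shows that $u\cdot r\cdot d_\ell\cdot u_i$ is an execution. At its end, the reader and all base objects outside $B_\ell$ are in the same states as just before $\gamma$ in $E$. Therefore
$$F=u\cdot r\cdot d_\ell\cdot u_i\cdot\gamma$$
is an execution as well.

In $F$, the transaction $T$ reads $1$ from both $X_\ell$ and $X_i$. Some legal order that respects precedence contains $T$ and all the writers of $F$. In part 1 this follows from opacity. In part 2 it follows from strict serializability, because $T$ commits in $\gamma$.

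In this order, precedence puts $U_\ell$ before $D_\ell$, and $D_\ell$ before $U_i$. Also $U_i$ comes before $T$, since it is the only writer of $X_i$. So the last writer of $X_\ell$ before $T$ is $D_\ell$, which wrote $0$. But $T$ read $1$, a contradiction. ∎

**Remark.** The fragment $\gamma$ also accesses $B_i$. Otherwise $u\cdot r\cdot\gamma$ would be an execution in which $T$ reads $1$ from $X_i$, although no transaction writes to $X_i$. The two bounds thus improve to $m(m+1)/2$ and $m$.

## 5 The number of processes

The next TM satisfies all the TM properties assumed in [8, Theorem 3]. Yet a read-only transaction with $m$ t-reads takes $O(mn)$ steps in it, and accesses $O(n)$ base objects in its last t-read and $\mathit{tryC}$. So both bounds for read-only transactions require $n=\Omega(m)$, however they are proved. The construction serves only this purpose: its memory and its update cost are exponential in the number of t-objects.

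**Proposition 3.** *For every $n\ge2$ and every finite set of t-objects, there is an opaque, weak DAP TM for $n$ processes with sequential TM-progress, ICF TM-liveness and weak invisible reads. In it, a t-read applies at most $3n-2$ primitives, and the $\mathit{tryC}$ of a read-only transaction applies none.*

*Proof.* Each t-object $X$ has a register $\mathit{val}[X]$ holding its value. For each process $p$ and each nonempty set $S$ of t-objects there is a counter $K[p,S]$, initially $0$ and written only by $p$.

A transaction of $p$ *opens* $S$ by reading $K[q,S]$ for all $q\ne p$. It *checks* $S$ by reading these counters again. The check passes if each counter is even and unchanged since the opening. Checking the empty set does nothing.

- On its first access to $X$, a transaction with previous data set $S$ opens $S\cup\{X\}$ and *loads* $\mathit{val}[X]$ into a local buffer. It then checks $S$ and $S\cup\{X\}$, and aborts if either check fails. All its reads and writes of $X$ act on the buffer.
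- A read-only transaction commits at once.
- In $\mathit{tryC}$, any other transaction of $p$ increments $K[p,S]$ for every $S$ that meets its write set, and then checks its data set. If the check passes, it copies its writes to $\mathit{val}$. In either case it increments the same counters again. It commits exactly when the check passed.

Every t-operation terminates, and t-reads apply at most $3(n-1)+1$ primitives, all trivial. All counters are even after a t-complete execution, so a transaction that then runs alone commits. If two transactions contend on $\mathit{val}[X]$, both have $X$ in their data sets. If they contend on $K[p,S]$, the write set of one meets $S$ and the data set of the other contains $S$. This gives weak DAP.

For opacity, fix a finite execution. Call a transaction *successful* if its check in $\mathit{tryC}$ has passed. Complete the execution by committing the successful transactions and aborting all other unfinished ones. Call a load *valid* if the checks of its t-operation have passed.

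If $T$ is successful, let $t(T)$ be the time at which its first round of increments ends. Its *window* runs from $t(T)$ to its last write to $\mathit{val}$, or to the end of the execution if that write has not yet occurred. For any other $T$, let $t(T)$ be the time of its last valid load, or of its first event if it has no valid load.

Suppose that $T$ makes a valid load of $Y$ at time $s$. We claim that $[s,t(T)]$ misses the window of every successful $U\ne T$ that writes $Y$. This is clear if $U$ and $T$ belong to the same process. Otherwise let $q$ be the process of $U$. Throughout the window of $U$, the counter $K[q,S]$ is odd for every $S\ni Y$.

On the other hand, consider the sets that $T$ opens for its valid loads from time $s$ on. They all contain $Y$. Each is opened before its own load and passes a check after the next valid load or, for the last set, after $t(T)$. Counters never decrease, so at each moment of $[s,t(T)]$ some $K[q,S]$ with $S\ni Y$ is even. This proves the claim.

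Applied to two successful writers of $Y$, the claim shows that neither window begins inside the other. So the windows are disjoint, and the writes to $\mathit{val}[Y]$ occur in the order given by $t$. The claim also shows that a valid load of $Y$ by $T$ returns the value of the last successful writer $U$ of $Y$ with $t(U)<t(T)$, or the initial value if there is none. Ordering the transactions by $t$ is therefore legal. It respects precedence because $t(T)$ is the time of an event of $T$. ∎

## 6 Related work and concluding remarks

The bounds of Theorem 2 are due to Kuznetsov and Ravi [8]. They strengthen a result of Guerraoui and Kapałka [5, 6], who assumed strict data partitioning and fully invisible reads. The proof in [8] reappears in Ravi's thesis [12, Theorem 4.2], and Brown and Ravi [3] adapt it to hybrid TMs. Lesani and Palsberg [10] derive time lower bounds for TMs from a decomposition of opacity.

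Two ideas in Section 4 come from [8]: hiding one write behind a later one, and counting the disjoint sets of base objects that the writers modify. Similar rearrangements of two writers around a reader appear in [1, 9].

What we change is the execution in which the cost is measured. In [8], the bound for the $i$th read is obtained in executions that depend on $i$, and the bounds are added without exhibiting an execution common to all of them. Here the writers' runs are fixed once, every item is set before the reader starts, and the hidden write is a reset. The costs of all the reads then occur in $E$ itself. Both parts of the theorem become the same statement about $\gamma$, and neither Lemma 2 nor Claim 4 of [8], nor ICF TM-liveness, is needed.

The counters in Proposition 3 are sequence locks, as used for instance in NOrec [4]. Per-process clocks were used by Avni and Shavit [2] to avoid a global clock. Indexing the counters by sets of t-objects is what makes our construction weak DAP, and also what makes it large. We leave open how cheap validation can be when there are few processes and updating transactions must also be efficient.
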